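# Varying Norms and Interpolatory Constraints, Uniformly in the Degree

Claude

*Autonomous unpublished manuscript*

For $1\le p,r<\infty$ we determine when best $L_p$ polynomial approximations are near-best in $L_r$, with a constant independent of the degree. The condition is $r\ge p-1$, together with $r>p/2$ on the circle and $2p/3<r<2p$ on an interval. Jacobi weights with exponents at least $-1/2$ are also treated. The estimate persists under a bounded number of interpolatory constraints, uniformly as the nodes move and coalesce. For unconstrained trigonometric approximation of degree $n$ with $p\ge2$, the worst loss in the uniform norm has exact order $1+\min\{(\log n/p)^2,\ \log n/\sqrt p\}$.

---

Let $X$ be the circle with arc length $\sigma$, or the interval $[-1,1]$ with
$$d\sigma=(1-x)^a(1+x)^b\,dx,\qquad a\ge b\ge-\tfrac12 .$$
Put $D=1$ for the circle and $D=2a+2$ for the interval. Let $\|\cdot\|_p$ be the norm of $L_p(\sigma)$, and let $\Pi_n$ be the real trigonometric, respectively algebraic, polynomials of degree at most $n$.

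Let $K$ be a nonempty subset of $\Pi_n$ defined by $m\ge0$ Hermite interpolation conditions. That is, a value and possibly some consecutive derivatives are prescribed at each of finitely many nodes in $X$. Given a real continuous $f$, the $p$-problem is to minimize $\|f-P\|_p$ over $P\in K$.

Kripke [6] and Dunham [1] showed that, in a fixed finite-dimensional space, solutions of nearby problems accumulate only at solutions of the limit problem. We ask how much is lost by solving the $p$-problem in place of the $r$-problem when the degree and the nodes are arbitrary.

**THEOREM 1.** *Let $1\le p,r<\infty$ satisfy*
$$r\ge p-1,\qquad \frac{D}{D+1}<\frac rp<\frac{D}{D-1},\tag{1}$$
*the last inequality being void if $D=1$. There is a constant $C$, depending only on $p,r,m,\sigma$, such that for all $n$, $K$ and $f$, every solution $P$ of the $p$-problem satisfies*
$$\|f-P\|_r\le C\min_{S\in K}\|f-S\|_r .\tag{2}$$
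*If (1) fails, there is no such constant for $m=0$.*

*Proof.* The last sentence is proved in Appendix 2. To prove (2), we combine the solution and its dual function into one analytic function $W$. We show that $W$ is nearly positive wherever the solution is much larger than the data. Since $W$ vanishes at the center of the disc, this cannot happen too often.

Constants $c,C>0$ depend only on $p,r,m,\sigma$ and any subscripts. Put $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. Fix $S\in K$ and put $F=f-S$. It suffices to prove $\|P-S\|_r\le C\|F\|_r$, and we may assume $P\ne S$.

On the interval substitute $x=\cos t$, so that all functions become even and periodic. In both cases $\sigma$ becomes a multiple of $w(t)\,dt$, where $w(t)=|G_0(e^{it})|$ and
$$G_0=1\quad\text{(circle)},\qquad G_0(\zeta)=(1-\zeta)^{2a+1}(1+\zeta)^{2b+1}\quad\text{(interval)}.$$
List the nodes $t_1,\dots,t_m$ with multiplicity, and put
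$$\omega=\prod 2\sin\tfrac12(t-t_j),\qquad N=n-\tfrac m2+1\quad\text{(circle)},$$
$$\omega=\prod2(\cos t-\cos t_j),\qquad N=n-m+1\quad\text{(interval)}.$$
Then $N\ge1$ and $P-S=\omega T$, where $T$ is a real trigonometric sum with frequencies among $1-N,2-N,\dots,N-1$.

Put $u=w^{1/p}\omega$ and $\varphi=w^{1/p}F$. By the characterization of best approximations, the bounded function
$$g=u\,\psi(uT-\varphi)$$
is orthogonal to all such sums. On the interval, orthogonality to odd sums holds because $g$ is even. If $p=1$, the factor $\psi(uT-\varphi)$ is given suitable values in $[-1,1]$ where its argument vanishes.

Now replace $t$ by $t/N$. All frequencies of $T$ and $g$ lie in $1+\mathbb Z/N$. Those of $T$ lie in $[-1,1]$, and those of $g$ lie outside $(-1,1)$. The absence of $\pm1$ from $T$ will not be used in the three lemmas below.

From here on write $z=x+iy$ with $y>0$, and $\zeta=e^{iz/N}$. Functions of $z$ with period $2\pi N$ are also regarded as functions on the disc $|\zeta|<1$. Let $d$ be the distance for the metric $|dz|/y$. By Harnack's inequality, a positive harmonic function changes by a factor of at most $e^{d(z,z')}$ between $z$ and $z'$.

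On the real line $|u|=|G|$, where
$$G=\prod_{j=1}^J(1-\zeta/\zeta_j)^{\alpha_j},\qquad |\zeta_j|=1,\quad 0<\alpha_j\le1,\quad J\le C .$$
Each $1-\zeta/\zeta_j$ has positive real part, so $|G'(z)/G(z)|\le J/y$. Also $|1-\rho' e^{i\theta}|\le2|1-\rho e^{i\theta}|$ for $0\le\rho\le\rho'\le1$. Hence
$$|G(z)|\le e^{Jd(z,z')}|G(z')|,\qquad |G(x+iy')|\le2^J|G(x+iy)|\quad(0\le y'\le y).\tag{3}$$
The same applies to any product of this form, in particular to $G_0$. Put $u_1(t)=|G(t+i)|$ and $w_1(t)=|G_0(t+i)|$.

Write $\langle q\rangle_z=\int_{\mathbb R}qk_z\,dt$ for the Poisson integral, where $k_z(t)=y/(\pi|t-z|^2)$. Note that $|k_z'|\le k_z/y$. Define
$$\Phi(t)=\Big(\int_{t-1}^{t+1}\frac{|u|}{u_1}|\varphi|^{p-1}\Big)^{1/(p-1)}\quad(p>1),\qquad \Phi(t)=\int_{t-1}^{t+1}|\varphi|\quad(p=1).$$
The harmonic functions
$$H(z)=\langle|uT|^p\rangle_z,\qquad E(z)=\langle\Phi^p\rangle_z$$
measure the solution and the data. With $g_\xi$ the Fourier coefficients of $g$, put
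$$A(z)=2e^{iz}T(z),\qquad B(z)=\sum_{\xi\ge1}g_\xi e^{i(\xi-1)z},\qquad W=AB .$$
These are analytic in the disc. Finally, let $T_h(t)=T(t+h)$.

**LEMMA 1.** *Let $|h|\le\pi$ and $\varepsilon>0$. For real $t$,*
$$u_1(t)|T_h(t)|\le CH(t+i)^{1/p}.\tag{4}$$
*At every $z$ with $y\ge1$,*
$$|W|\le C|AG|\,(H+E)^{1-1/p}\le C(H+E),\tag{5}$$
$$|\operatorname{Re}W-H|\le\varepsilon H+C_\varepsilon E,\tag{6}$$
$$\operatorname{Re}(e^{-ih}W)\le\langle|uT_h|^p\rangle_z^{1/p}H^{1-1/p}+(\varepsilon+C/y)H+C_\varepsilon E.\tag{7}$$

*Proof.* The function $AG$ is the Poisson integral of its boundary values. Hence, for all $y>0$,
$$|AG|\le2H^{1/p},\qquad |A'G|\le(2+2J)H^{1/p}/y.\tag{8}$$
Let $z'=t+h+e^{i\theta}$ with $0<\theta<\pi$. Then $d(z',t+i)\le C-\log\sin\theta$, so (3) and (8) give
$$u_1(t)|T(z')|\le C(\sin\theta)^{-J-1}H(t+i)^{1/p}.$$
The same bound holds at the conjugate point. Averaging the subharmonic function $\log|T|$ over this circle proves (4).

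Since $g=2\operatorname{Re}(e^{it}B)$, we have for all $y>0$
$$\langle T_hg\rangle_z=\operatorname{Re}\big[e^{-ih}A(z+h)B(z)\big].\tag{9}$$
Choose a Schwartz function $\chi$ equal to $e^{-\xi}$ for $\xi\ge0$ and to $0$ for $\xi\le-2$. For $y\ge1$, the Fourier multiplier $\chi(y\xi)$ takes $e^{-it}g$ to $B(\cdot+iy)$. By (3),
$$u_1(t)\le C|G(z)|(1+|t-x|/y)^{2J}.$$
The rapid decay of the multiplier's kernel therefore gives
$$|B(z)|\le C|G(z)|\,\langle|g|/u_1\rangle_z .\tag{10}$$
Combining (8)–(10), we obtain
$$\big|\operatorname{Re}(e^{-ih}W)-\langle T_hg\rangle_z\big|\le C\frac{|h|}{y}H^{1/p}\langle|g|/u_1\rangle_z ,\tag{11}$$
with a constant depending only on $J$.

If $p=1$, then $|g|\le|u|\le Cu_1$ and $|uT|-2|\varphi|\le Tg\le|uT|$. Also $\langle|\varphi|\rangle_z\le CE$. These give (5)–(7).

If $p>1$, homogeneity and continuity of $\psi$ give
$$|g-u\psi(uT)|\le|u|\big(\varepsilon|uT|^{p-1}+C_\varepsilon|\varphi|^{p-1}\big).$$
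Both $k_z(t)$ and $H(t+i)$ change by bounded factors on unit intervals. So, by Fubini's theorem, $|u||\varphi|^{p-1}/u_1$ may be replaced by $C\Phi^{p-1}$ in the integrals that occur. Hölder's inequality yields
$$\langle|g|/u_1\rangle_z\le C(H+E)^{1-1/p},$$
which proves (5). Using (4) and $\langle H(\cdot+i)\rangle_z=H(z+i)\le2H(z)$, it also yields
$$\big|\langle T_hg\rangle_z-\langle uT_h\psi(uT)\rangle_z\big|\le C\varepsilon H+C_\varepsilon H^{1/p}E^{1-1/p}.$$
Apply Young's inequality and rename $\varepsilon$. Then (6) follows from (9) with $h=0$, and (7) follows from (11) and Hölder's inequality. ∎

The next lemma shows that the solution cannot concentrate at a node or an endpoint unless the data force it to.

**LEMMA 2.** *There is a constant $\beta\in(0,1)$ such that, for all real $t$ and $Y\ge1$,*
$$H(t+i)\le CY^\beta H(t+iY)+C_YE(t+iY).$$

*Proof.* By (5) and (6), there are $\eta_0>0$ and $0<\theta_0<\pi/2$ such that
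$$H/2\le|W|\le CH,\qquad|\arg W|\le\theta_0$$
wherever $y\ge1$ and $E\le\eta_0H$. Choose $0<\rho<1$ with $\beta=2\theta_0/(\pi\rho)<1$, and put $y_0=(1+\rho)/(1-\rho)$.

Harnack's inequality gives $H(t+i)\le YH(t+iY)$. This proves the assertion if $Y\le y_0$ or if $E(t+iY)>\eta_0Y^{-2}H(t+iY)$.

Otherwise, let $z=t+iy$ with $y_0\le y\le Y$. The disc $|z'-z|<\rho|z'-\bar z|$ has hyperbolic radius $\log y_0$. It lies in $\operatorname{Im}z'\ge1$ and within distance $\log Y$ of $t+iY$. Thus $E\le\eta_0H$ throughout it, and $\log W$ maps it into a strip of half-width $\theta_0$. Schwarz's lemma gives
$$\Big|\frac{W'(z)}{W(z)}\Big|\le\frac{4\theta_0}{\pi}\cdot\frac1{2\rho y}=\frac\beta y .$$
Integrate from $y_0$ to $Y$, and use $H(t+i)\le y_0H(t+iy_0)$. ∎

**LEMMA 3.** *For every $\varepsilon>0$ there are $Y\ge1$ and $\eta>0$, depending only on $\varepsilon,p,m,\sigma$, with the following property. If $N\ge Y$, $y\ge Y$ and $E(z)\le\eta H(z)$, then*
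$$|W(z)-H(z)|\le\varepsilon H(z).$$

*Proof.* Let $0<\delta<1$ and $|h|\le\pi$. Let $I_L$ be the set of real points within distance $L$ of a zero of $u$. Outside $I_L$ we have $|u'/u|\le J/L$. So we can fix $L$ such that $|u(t-h)|^p\le(1+\delta)|u(t)|^p$ for $t\notin I_L$.

Let $L\le Y\le\min(N,y)$. Changing variables and using (4),
$$\langle|uT_h|^p\rangle_z\le e^{\pi/Y}\Big[(1+\delta)H(z)+C\int_{I_L}H(t+i)k_z(t)\,dt\Big].$$
In any interval of length $Y$, the set $I_L$ has measure at most $2JL$, and $H(t+iY)k_z(t)$ changes by a bounded factor. By Lemma 2, the last integral is therefore at most
$$CLY^{\beta-1}H(z+iY)+C_YE(z+iY)\le CLY^{\beta-1}H(z)+C_YE(z).$$

Take $h=\arg W(z)$ in (7). Choosing first $Y$ large and then $\eta$ small, we get $|W|\le(1+3\delta)H$. By (6) we may also assume $\operatorname{Re}W\ge(1-3\delta)H$. Thus $|W-H|^2\le21\delta H^2$. ∎

We return to the theorem. Put $s=r/p$, $\tau=\min(1,s)$ and $\kappa=(D-1)|1-s|$. The second condition in (1) says exactly that
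$$\kappa<2\tau-1.\tag{12}$$
For complex $\lambda$, with $|\arg\lambda|\le\pi$, define
$$U(\lambda)=\begin{cases}|\lambda|^s\cos\big(s(\pi-|\arg\lambda|)\big),&s\le1,\\[2pt] -|\lambda|^s\cos\big(\min(s|\arg\lambda|,\pi)\big),&s>1.\end{cases}$$
This function is continuous and subharmonic. In the first case it is harmonic off the nonnegative axis, and near the positive axis it is the maximum of two harmonic functions. In the second case it is $C^1$, and piecewise either harmonic or equal to $|\lambda|^s$. The origin is removable. In both cases $U(\lambda)<0$ if $\lambda\ne0$ and $|\arg\lambda|<\pi(2\tau-1)/(2s)$.

Let $\Theta=G_0^{1/s-1}$. The arguments of $1-\zeta$ and $1+\zeta$ have opposite signs, so $|\arg\Theta|\le\pi\kappa/(2s)$. By (12), we can fix $\varepsilon$ so that $|W-H|\le\varepsilon H$ implies
$$U(\Theta W)\le-c|\Theta|^sH^s .$$
Take $Y$ and $\eta$ from Lemma 3, and put $v(x)=|G_0(x+iY)|^{1-s}$. We claim that
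$$\int_0^{2\pi N}H(x+iY)^sv(x)\,dx\le C\int_0^{2\pi N}E(x+iY)^sv(x)\,dx.\tag{13}$$
Since $T$ does not contain the frequency $-1$, the function $W$ vanishes at $\zeta=0$.

If $N\ge Y$, subharmonicity shows that $U(\Theta W)$ has nonnegative mean on $y=Y$. Where $E\le\eta H$, it is at most $-cH^sv$. Elsewhere, both it and $H^sv$ are at most $CE^sv$, by (5). This proves (13).

If $N<Y$, let $y\to\infty$ in (6) to get $H\le CE$ at $\zeta=0$. On $y=Y$ we have $|\zeta|<1/e$, so Harnack's inequality in the disc proves (13).

By (3) and (4),
$$w|\omega T|^r\le Cw_1^{1-s}(u_1|T|)^r\le CH(x+iY)^sv(x).$$
So the left side of (13) dominates $c\int_0^{2\pi N}w|P-S|^r$.

For the right side, let $\Phi_j$ be the supremum of $\Phi$ on $[j\pi,(j+1)\pi]$. If $p>1$, then
$$|u||\varphi|^{p-1}/u_1\le Cw_1^{-1/p}w|F|^{p-1}.$$
If $p=1$, then $|\varphi|=w|F|$. Since $r\ge\max(1,p-1)$, Hölder's inequality gives in either case
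$$v(j\pi)\Phi_j^r\le C\int_{|t-j\pi|\le2\pi}w|F|^r\,dt.\tag{14}$$

On $y=Y$, each of $|1\pm\zeta|$ changes by a factor of at most $1+2|x-x'|$ between $x'$ and $x$. Both are at most $2$, and at each point one of them is at least $1$. Hence
$$v(x)\le C(1+|x-x'|)^\kappa v(x').$$
Also $E(x+iY)\le C\sum_j(1+|x-j\pi|)^{-2}\Phi_j^p$. Use subadditivity of the $s$th power if $s\le1$, and Jensen's inequality if $s>1$, to get
$$E(x+iY)^sv(x)\le C\sum_{j\in\mathbb Z}(1+|x-j\pi|)^{\kappa-2\tau}\,v(j\pi)\Phi_j^r .$$
By (12) the kernel is integrable. By (14) and periodicity, the right side of (13) is at most $C\int_0^{2\pi N}w|F|^r$. This proves (2). ∎

*Remark.* Without constraints, the best $L_p$ approximations to any continuous $f$ converge to $f$ in $L_r$ as $n\to\infty$, for every finite $r$ on the circle and for every $r<2p$ on the unweighted interval.

*Remark.* On the circle, best $L_p$ approximations are near-best in $L_1$ for each $1\le p<2$, although Fourier sums are not.

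For $p=2$ and $m=0$ the solution depends linearly on $f$, and the theorem is classical. It is M. Riesz's theorem [15] on the circle. On the interval it is Pollard's theorem [14], with the range $4/3<r<4$ for Legendre series. The endpoints are treated by Newman and Rudin [12] and Muckenhoupt [8].

For other $p$, Jackson [5] estimated the uniform error of best $L_p$ approximations by comparing the two norms on $\Pi_n$. Gorbachev's survey [3, Section 6.2] describes this problem and that estimate. For $r>p$ the argument gives the factor $n^{D(1/p-1/r)}$ in place of the constant in (2). Nakatsukasa and Townsend [9] study the pointwise error when $p=1$. Iwaniec and Sbordone [4] have a perturbation method for nonlinear estimates with $r$ close to $p$, and the threshold $p-1$ also arises in their setting of gradient fields. We know of no earlier determination of the range (1) for any $p\ne2$.

Two ideas in the proof are borrowed. Multiplying an extremal function by its dual is standard in $H^p$ extremal problems [2, Chapter 8]. The use of the subharmonic function $U$ follows Pichorides [13], and its threshold $s=1/2$ is that of Neuwirth and Newman [10]. In the $H^p$ problems the product is exactly positive on the boundary. Lemma 3 supplies a substitute for polynomials.

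Dunham [1] singled out coalescing nodes and touching restraints as obstacles to a perturbation theory. Theorem 1 shows that coalescing nodes are harmless when two norms are compared under the same $m$ constraints. Touching restraints, on the other hand, can make Jackson's factor sharp.

EXAMPLE. On the circle let $1<p<r<\infty$ and $f=\cos nt$. The polynomial
$$d_n(t)=\frac{\sin nt\,\cot(t/2)}{2n}$$
has $d_n(0)=1$ and $\|d_n\|_q\asymp n^{-1/q}$ for $q>1$. Put
$$Q=f+\frac{\|f\|_p}{2\|d_n\|_p}\,d_n .$$
It alternates in sign at the points $k\pi/n$, so it has $2n$ zeros. The restraints
$$\min(0,Q)\le P\le\max(0,Q)$$
therefore admit only $P=\lambda Q$ with $0\le\lambda\le1$. The best of these in $L_p$ has error at most $\|f\|_p/2$, which forces $\lambda\ge1/3$. Its $L_r$ error is then at least $cn^{1/p-1/r}$ for large $n$, whereas the admissible polynomial $0$ has bounded error. Prescribing the $2n$ zeros instead shows that the constant in (2) must depend on $m$.

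### APPENDIX 1: VARYING $p$ AND THE UNIFORM NORM

One of the examples in [1] is the uniform norm as a limit of $L_p$ norms. We now find how fast $p$ must grow with $n$. Take the circle with no constraints, and let $\Lambda_n(p)$ be the least constant in (2) for $r=\infty$ and a given degree $n$.

**THEOREM 2.** *For $n\ge2$ and $2\le p<\infty$, with absolute constants,*
$$\Lambda_n(p)\asymp1+\min\Big\{\Big(\frac{\log n}{p}\Big)^2,\ \frac{\log n}{\sqrt p}\Big\}.$$
*In particular, for $p_n\ge2$, the sequence $\Lambda_n(p_n)$ is bounded if and only if $(\log n)/p_n$ is bounded.*

*Proof.* All constants in this proof are absolute, and $N=n+1$.

*Upper bound.* Subtracting a best uniform approximation and scaling, we may assume $|f|\le1$. We must bound $M=\|T\|_\infty$, where $T$ is best in $L_p$. Use the rescaled notation above, with $u=1$ and $\varphi=f$, and put
$$R(z)=\langle|T-f|^p\rangle_z^{1/p}\le M+1.$$
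By (9) and Hölder's inequality,
$$|\operatorname{Re}W-R^p|\le R^{p-1},\qquad\text{so}\quad\operatorname{Re}W\ge-1.\tag{15}$$
For $y\ge1$ and $|h|\le1$, (11) gives
$$\operatorname{Re}(e^{-ih}W)\le(1+C|h|/y)(R+1)R^{p-1}.$$
Taking $h=\pm(R+1)^{-1/2}$ and using (15), we find
$$|\operatorname{Im}W|\le CR^{p-1}\big(\sqrt{R+1}+(R+1)/y\big).\tag{16}$$

For a second estimate put $\Psi_\pm(t)=(|t+1|^p\pm|t-1|^p)/(2p)$. Then $|g-\Psi_+'(T)|\le\Psi_-'(T)$, and
$$|\Psi_-(t)|\le(|t|+1)^{p-1},\qquad0\le\Psi_-'(t)\le p(|t|+1)^{p-2}.$$
Bernstein's inequality gives $|T'|,|T''|\le M$. Integrating by parts, we get for $y\ge1$
$$|\langle T'\Psi_+'(T)\rangle_z|\le(R+2)^p/y,\qquad\langle T'^2\Psi_-'(T)\rangle_z\le2M(R+2)^{p-1}.$$
Divide (11) by $|h|$ and let $h\to0$ to compare $\operatorname{Im}W$ with $\langle T'g\rangle_z$. The Cauchy–Schwarz inequality, applied to $\langle|T'|\Psi_-'(T)\rangle_z$, then gives
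$$|\operatorname{Im}W|\le C(R+2)^p/y+\sqrt{2Mp}\,(R+2)^{p-3/2}.\tag{17}$$

Let $\mu=\delta M$, where the absolute constant $\delta\in(0,1)$ is chosen below. We may assume $\mu\ge2$. By (15), the principal root $V=(W+\mu^p)^{1/p}$ is analytic in the disc, and it equals $\mu$ at the center. With $R_*=\max(R,\mu)$ we have $\operatorname{Re}W+\mu^p\ge R_*^p/2$. Hence
$$\operatorname{Re}V\ge R_*/2,\qquad|\operatorname{Im}V|\le\frac2pR_*^{1-p}|\operatorname{Im}W| .$$
Use (16) if $\mu<p$ and (17) if $\mu\ge p$. For $y\ge1$ this gives
$$|\operatorname{Im}V|\le\frac Cp\Big(\Gamma+\frac My\Big),\qquad\Gamma=\min\big(\sqrt M,\sqrt{p/\delta}\big),$$
with $C$ independent of $\delta$. The interior gradient estimate then gives $|V'|\le C(\Gamma+M/y)/(py)$ for $y\ge2$. By Harnack's inequality, $\operatorname{Re}V\le3\mu$ for $y\ge N$.

Choose $x_0$ with $|T(x_0)|=M$. Then $|T|\ge M/2$ within distance $1/2$ of $x_0$. As $p\ge2$, it follows that $R(x_0+iY)\ge cMY^{-1/2}-1$ for $Y\ge2$. Integrating $V'$ from height $Y$ to height $\max(Y,N)$ gives
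$$cMY^{-1/2}-1\le3\delta M+C\Gamma\,\frac{\log N}p+\frac{CM}Y .$$
Fix $Y$ large and then $\delta$ small. We obtain
$$M\le C+C\min(\sqrt M,\sqrt p)\,\frac{\log N}{p},$$
which gives the upper bound.

*Lower bound.* We return to period $2\pi$. Let $\gamma_p$ be the mean of $|\cos t|^p$. Then $\gamma_p\asymp p^{-1/2}$ and $\gamma_p^{1/p}\ge1/2$. For bounded real $q$ with $q(t+\pi)=-q(t)$, let $I(q)$ be the mean of $\psi(q(t))e^{-it}$.

We claim that there is $c_0\in(0,1]$ with the following property. If $\alpha>0$ and $\alpha|\phi|\le c_0\min(\sqrt\alpha,\sqrt p)$, there is such a $q$, Borel in $(\alpha,\phi,t)$, with
$$|q(t)-\alpha\cos t|\le3,\qquad I(q)=\gamma_p\alpha^{p-1}e^{i\phi}.\tag{18}$$

For $\alpha\le1$ take $q=\alpha\cos(t+\phi)$. For $\alpha>1$ put $t_0=\frac14\max(\alpha^{-1/2},p^{-1/2})$. Define $q_\lambda$ on $[-\pi/2,\pi/2)$ by
$$q_\lambda=\alpha\cos t+\lambda1_{[t_0,2t_0]},\qquad0\le\lambda\le1.$$
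On $[t_0,2t_0]$ we have $\alpha\cos t+\frac12\ge\alpha(1-\frac1{8p})$, so $\psi(q_1)-\psi(q_0)\ge cp\alpha^{p-2}$ there. The integral of this difference over $[t_0,2t_0]$ is thus at least $c(p/\alpha)I(q_0)$. Consequently
$$|\arg I(q_1)|\ge ct_0\min(1,p/\alpha)\ge c\min(\sqrt\alpha,\sqrt p)/\alpha .$$
Take the least $\lambda$ with $|\arg I(q_\lambda)|=|\phi|$, and reflect $t$ if needed to correct the sign. Taking the real part for the first inequality and using Hölder's inequality for the second,
$$\gamma_p\alpha^{p-1}\le|I(q_\lambda)|\le\gamma_p(\alpha+2)^{p-1}.$$
Multiplying $q_\lambda$ by a number in $[\alpha/(\alpha+2),1]$ now gives (18).

Put $L=\log^2N/(\sqrt p\log N+p^2)$. We must show $\Lambda_n(p)\ge c(1+L)$. Since $\Lambda_n(p)\ge1$, we may assume that $(\log N)/p$ exceeds a large constant. On the closed disc define
$$\ell(\zeta)=\log\frac2{1-(1-N^{-1/3})\zeta},\qquad Z=\frac{c_1\ell^2}{\sqrt p\,\ell+p^2},\qquad c_1=(c_0/5)^2 .$$
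Since $\operatorname{Re}\ell>0$ and $|\operatorname{Im}\ell|<\pi/2$, the function $Z$ has an analytic logarithm with $|\arg Z|\le5/|\ell|$. Also
$$|Z|\le c_1\min(|\ell|/\sqrt p,\ |\ell|^2/p^2).$$
So (18) applies with $\alpha=|Z|$ and $\phi=p\arg Z$. Translating by $\arg Z$, we obtain for each real $\xi$ a function $q^\xi$ with
$$|q^\xi(t)-\operatorname{Re}(Z(e^{i\xi})e^{-it})|\le3,\qquad I(q^\xi)=\gamma_pZ(e^{i\xi})^{p-1}.$$

Let $\mathcal F$ be the Fejér kernel of degree $n$, with integral $1$. Put
$$g(x)=\int_0^{2\pi}\mathcal F(x-\xi)\psi(q^\xi(Nx))\,d\xi,\qquad T(x)=\operatorname{Re}\big[\big((\mathcal F*Z)(x)-Z(0)\big)e^{-iNx}\big],$$
where the convolution uses the boundary values of $Z$. Then $T\in\Pi_n$.

Only odd harmonics occur in $\psi(q^\xi)$. The first contributes to $g$ only frequencies $\ge N$, because $Z^{p-1}$ is analytic. Harmonics of order at least $3$ contribute only frequencies $\ge2N$. As $g$ is real, it is orthogonal to $\Pi_n$.

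We have $|Z'|\le2N^{1/3}$, $|Z|\le CL$, $|Z(0)|\le1$ and $Z(1)\ge cL$. The mass of $\mathcal F$ outside $[-N^{-1/3},N^{-1/3}]$ is at most $CN^{-2/3}$. It follows that $T(0)\ge cL-C$, and that $|q^\xi(Nx)-T(x)|\le C_1$ when $|x-\xi|\le N^{-1/3}$. Therefore
$$\psi(T-C_1)-\Delta\le g\le\psi(T+C_1)+\Delta,\qquad\Delta=CN^{-2/3}(CL+C)^{p-1}.$$
Because $L\le((\log N)/p)^2$ and $(\log N)/p$ is large, $\Delta\le1$. Since $\psi(t+2)-\psi(t)\ge2$, the function $f=T-\psi^{-1}(g)$ satisfies $|f|\le C_1+2$. Its best $L_p$ approximation is $T$.

Approximate $f$ in $L_p$ by continuous functions with the same bound. By uniqueness, their best approximations converge to $T$. Thus $\Lambda_n(p)\ge cL-C$. Together with $\Lambda_n(p)\ge1$, this finishes the proof. ∎

### APPENDIX 2: NECESSITY OF CONDITION (1)

Let $m=0$ and $s=r/p$.

Suppose first that $r<p-1$, and fix $n$. Take continuous $f_k\ge0$ with $\int f_k^{p-1}d\sigma=1$, supported on sets whose measures tend to zero. Then $\|f_k\|_r\to0$. If (2) held, their best approximations $P_k$ would tend uniformly to zero. This would give $\int\psi(f_k-P_k)\,d\sigma\to1$, although each of these integrals is zero.

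Now let $r\ge p-1$. On the circle the only remaining case is $p=2$, $r=1$, and Fourier sums are not uniformly bounded in $L_1$. So take the interval.

For $k=0$ or $1$, let $P_n$ be a polynomial of degree $n$ of least deviation from zero in $L_p((1-x)^k\sigma)$, rescaled to have norm $1$ in that space. We need a weak form of the Szegő asymptotics of these polynomials (compare [7]), which Lemma 3 provides.

The lemmas apply with $N=n$, $T(t)=P_n(\cos(t/n))$, $\varphi=0$, $G^p=G_0(1-\zeta)^{2k}$ and $u=|G|$. Here $E=0$ and $\operatorname{Re}W=H$. The value of $H$ at the center is a positive constant $c_*$ independent of $n$. By Lemma 3, $\arg W\to0$ locally uniformly in the disc, so $W\to c_*$. By (5), $|AG|\ge cH^{1/p}$. Since $|A|^r|G_0|$ is subharmonic, for every $0<\rho<1$ we get
$$\liminf_{n\to\infty}\|P_n\|_r^r\ge c\int_{|\zeta|=\rho}|G_0|^{1-s}|1-\zeta|^{-2ks}\,|d\zeta|,\tag{19}$$
with $c$ independent of $\rho$.

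Suppose $D>1$ and $s\ge D/(D-1)$, and take $k=0$. The integral in (19) tends to infinity as $\rho\to1$, so $\|P_n\|_r\to\infty$. The coefficient $\alpha_n$ of $\cos nt$ in $P_n(\cos t)$ is the value of $AG$ at the center, and it is bounded by (8). The uniformly bounded functions
$$f_n(x)=\alpha_n\cos(n\arccos x)$$
have error $P_n$ in best $L_p$ approximation from $\Pi_{n-1}$. So (2) fails.

Finally suppose $s\le D/(D+1)$, so that $p>1$, and take $k=1$. Again (19) gives $\|P_n\|_r\to\infty$. The function $(1-x)\psi(P_n)$ is orthogonal to $\Pi_{n-1}$ with respect to $\sigma$. Test it against $(1+x)P_n'-nP_n$ and integrate by parts to obtain
$$D\|P_n\|_p^p=np+a+b+2.$$
By the same orthogonality, the functional $Q\mapsto\int Q\psi(P_n)\,d\sigma$ on $\Pi_n$ is a multiple of evaluation at $1$. Its norm with respect to $\|\cdot\|_p$ is $\|P_n\|_p^{p-1}$.

We use the standard estimate for generalized Christoffel functions [11, Section 6.3]:
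$$\max_{0\ne Q\in\Pi_n}\frac{|Q(1)|}{\|Q\|_\nu}\asymp n^{D/\nu}\qquad(1\le\nu\le\infty\text{ fixed}).$$
Let $q=r/(p-1)\ge1$, with conjugate exponent $q'$. The norm of our functional with respect to $\|\cdot\|_{q'}$ is then at most
$$Cn^{(p-1)/p+D/q'-D/p}=Cn^{(p-1)((D+1)/p-D/r)}\le C .$$
By finite-dimensional duality and the density of continuous functions in $L_q$, the functional is represented by a continuous $V_n$ with $\|V_n\|_q\le C$. Put
$$f_n=P_n-\psi^{-1}(\psi(P_n)-V_n).$$
Then $\psi(P_n-f_n)$ is orthogonal to $\Pi_n$, so $P_n$ is the best $L_p$ approximation to $f_n$. By homogeneity and continuity, for every $\varepsilon>0$,
$$|f_n|\le\varepsilon|P_n|+C_\varepsilon|V_n|^{1/(p-1)}.$$
Hence $\|f_n\|_r/\|P_n\|_r\to0$, and (2) fails. ∎
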